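\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}[section]

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\OO}{\mathcal O}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\numberwithin{equation}{section}

\begin{document}

\title[Weak phase retrieval below $2n-2$]{Weak phase retrieval below the $2n-2$ bound by positive operators and projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2010]{42C15, 15A63, 14P05.}
\keywords{Weak phase retrieval, Phase retrieval by projections, Positive operators, Hyperplanes.}

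\begin{abstract}
Weak phase retrieval by vectors in $\RR^n$ takes at least $2n-2$ measurements. Akrami, Casazza, Rahimi, Hasankhani Fard and Daraby asked whether $2n-2$, or even $2n-3$, subspaces can do it. For $n\ge 2$ we prove: (1) there are $2n-1-\alpha(n-1)$ positive operators doing weak phase retrieval in $\RR^n$, where $\alpha$ is the binary digit sum; (2) $2n-3$ positive operators can do weak phase retrieval if and only if $n-1$ is not a power of two; (3) for every even $n\ge4$ there are $2n-3$ subspaces of dimension $n/2$ doing weak phase retrieval; (4) the least number of hyperplanes doing weak phase retrieval is exactly $2n-2$. The operators constructed for (1) and (2) are not claimed to be projections.
\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

Phase retrieval for frames was introduced in \cite{BCE}, where it is shown that $2n-1$ vectors are needed to recover every $x\in\RR^n$, up to sign, from the moduli of its frame coefficients. Weak phase retrieval \cite{BCNT} asks only for the relative signs of the nonzero coordinates of $x$. The hope was that this would be much cheaper, but it still takes at least $2n-2$ vectors \cite{BCGJT}. Akrami, Casazza, Rahimi, Hasankhani Fard and Daraby extended the notion to projections. They asked whether it can be done with $2n-2$, or even $2n-3$, subspaces of arbitrary dimensions \cite[Problem 9.3]{ACRHD}.

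We study this question for projections and, more generally, for measurements $\langle A_ix,x\rangle$ given by positive operators $A_i$. For ordinary phase retrieval, $2n-1$ subspaces of any dimensions between $1$ and $n-1$ suffice \cite{CCPW}, and $2n-1$ are needed when $n=2^k+1$ \cite{Ed,Xu}. In $\RR^4$ there are examples with six planes \cite{Xu} and with six hyperplanes \cite{Hyp}. For even $n\ge 4$, phase retrieval can be done with $2n-2$ symmetric operators \cite{WX}. Frick \cite{Fr} recently showed that these can be chosen positive, and that $2n-2$ is then optimal when $n=2^k+2$. None of these constructions reaches $2n-3$.

Our main result is that $2n-1-\alpha(n-1)$ positive operators do weak phase retrieval in $\RR^n$, where $\alpha(d)$ is the number of ones in the binary expansion of $d$. Together with a lower bound for $n=2^k+1$, this determines all dimensions in which $2n-3$ positive operators suffice. For subspaces we obtain the following answers to the question above.
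\begin{itemize}
\item In every dimension $n\ge2$ there are $2n-2$ hyperplanes doing weak phase retrieval, and $2n-3$ hyperplanes never do it.
\item In every even dimension $n\ge 4$ there are $2n-3$ subspaces doing it.
\item If $n=2^k+1$, then no $2n-3$ subspaces do it.
\end{itemize}
So for $n=2^k+1$ and $n=2^k+2$, $k\ge1$, weak phase retrieval takes strictly fewer projections than phase retrieval. We do not construct $2n-3$ projections in odd dimensions, and we do not treat arbitrary lists of subspace dimensions.

Savings governed by $\alpha$ go back to Milgram's nonsingular bilinear maps \cite{Mi}, which were brought into complex phase retrieval in \cite{HMW}. Our dyadic measurements were designed with that count in mind. They do not determine the signal. The work lies in describing all pairs of signals that they confuse, and in finding one basis in which every such pair weakly has the same phase. Other borrowed ideas are credited where they are used.

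Section \ref{s:pre} contains the definitions and a criterion for weak phase retrieval. The main construction is in Section \ref{s:main}, and the lower bound is in Section \ref{s:class}. Sections \ref{s:proj} and \ref{s:hyp} treat subspaces of half dimension and hyperplanes. Section \ref{s:open} lists what we leave open.

\section{Preliminaries}\label{s:pre}

Throughout, $n\ge2$ and $[m]=\{1,\dots,m\}$. The canonical basis of $\RR^n$ is $\{e_k\}_{k=1}^n$, and $x(k)=\langle x,e_k\rangle$. A positive operator is a symmetric positive semidefinite matrix, and projections are orthogonal. We count $1$ as a power of two.

\begin{definition}[\cite{BCNT}]
Vectors $x,y\in\RR^n$ \textbf{weakly have the same phase} if the numbers $x(k)y(k)$, $k\in[n]$, are all nonnegative or all nonpositive.
\end{definition}

\begin{definition}
Positive operators $\{A_i\}_{i=1}^m$ do \textbf{weak phase retrieval} in $\RR^n$ if $x$ and $y$ weakly have the same phase whenever
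\[
\langle A_ix,x\rangle=\langle A_iy,y\rangle\quad\text{for all }i\in[m].
\]
They do \textbf{phase retrieval} if these equations force $x=\pm y$. Subspaces have one of these properties if their projections do.
\end{definition}

Operators of rank one give weak phase retrieval by vectors, and projections give the definition in \cite{ACRHD}. Adding operators to a family preserves both properties.

\begin{definition}
A \textbf{null pair} of $\{A_i\}_{i=1}^m$ is a pair of nonzero vectors $u,v\in\RR^n$ with $\langle A_iu,v\rangle=0$ for all $i\in[m]$.
\end{definition}

Phase retrieval holds exactly when there is no null pair \cite{Ed,WX}. The next statement is the operator form of the disjoint support criterion developed for vectors in \cite{BCGJT,ACRHD,CA}.

\begin{proposition}\label{P:crit}
For positive operators $\{A_i\}_{i=1}^m$ on $\RR^n$, these conditions are equivalent:
\begin{enumerate}
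\item The family does weak phase retrieval.
\item If $Q=xx^T-yy^T$ and $\tr(A_iQ)=0$ for all $i$, then $Q=x_0x_0^T-y_0y_0^T$ for some disjointly supported $x_0,y_0$.
\item For every null pair $u,v$ there is $c>0$ with $|v(k)|=c|u(k)|$ for all $k\in[n]$.
\end{enumerate}
\end{proposition}

\begin{proof}
$(1)\Rightarrow(2)$: The matrix $Q$ has at most one positive and at most one negative eigenvalue. So $Q=x_0x_0^T-y_0y_0^T$ with $x_0\perp y_0$. These two vectors have the same measurements. Hence the products $x_0(k)y_0(k)$ have a common sign. Their sum is zero, so they all vanish.

$(2)\Rightarrow(3)$: Apply (2) to $x=u+v$ and $y=u-v$. It gives
\[
4\langle u,\cdot\rangle\langle v,\cdot\rangle=\langle x_0+y_0,\cdot\rangle\langle x_0-y_0,\cdot\rangle .
\]
By unique factorization, $u$ and $v$ are multiples of $x_0+y_0$ and $x_0-y_0$ in some order. The coordinates of $x_0+y_0$ and $x_0-y_0$ have equal moduli.

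$(3)\Rightarrow(1)$: If $x\ne\pm y$ have the same measurements, then $u=x+y$, $v=x-y$ is a null pair. So $4x(k)y(k)=(1-c^2)u(k)^2$ for all $k$.
\end{proof}

\begin{corollary}\label{C:line}
Suppose $\{A_i\}_{i=1}^m$ does weak phase retrieval. Then $\operatorname{span}\{A_iu\}_{i=1}^m$ has dimension at least $n-1$ for every $u\ne0$. In particular, $\sum_iA_i$ is positive definite.
\end{corollary}

\begin{proof}
By (3), the orthogonal complement of this span lies in a finite union of lines, so it has dimension at most one. In particular the $A_i$ have no common kernel vector.
\end{proof}

We use the following theorem only for comparison.

\begin{theorem}[{\cite[Corollary 5.1]{Fr}; see also \cite{WX}}]\label{T:frick}
Let $k\ge1$. The least number of positive operators doing phase retrieval in $\RR^n$ is $2n-1$ if $n=2^k+1$, and is $2n-2$ if $n=2^k+2$.
\end{theorem}

\section{Weak Phase Retrieval by Positive Operators}\label{s:main}

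\begin{theorem}\label{T:main}
For every $n\ge2$ there are $2n-1-\alpha(n-1)$ positive definite operators doing weak phase retrieval in $\RR^n$.
\end{theorem}

We first define the measurements. The proof then takes four lemmas.

Put $d=n-1$. For a polynomial, rational function or power series $f$, let $\bar f$ be obtained by conjugating the coefficients. The \emph{order} of $f$ is its order of vanishing at $0$. The degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. Our signals are the elements of
\[
V=\Big\{x(z)=\sum_{j=0}^dx_jz^j\in\CC[z]\ :\ x_{d-j}=\overline{x_j}\ \text{ for all }j\Big\}.
\]
This is a real vector space of dimension $n$, and its elements satisfy $z^dx(1/z)=\bar x(z)$. We will identify $V$ with $\RR^n$ at the end of the proof.

For a power of two $\ell$, split $x$ according to the residues of the exponents modulo $\ell$, and define $F_\ell x$, by
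\[
x(z)=\sum_{c=0}^{\ell-1}z^c\,x_{\ell,c}(z^\ell),\qquad
F_\ell x(w)=\sum_{c=0}^{\ell-1}x_{\ell,c}(w)\,\bar x_{\ell,c}(-w).
\]
Conjugating the coefficients of $F_\ell x(w)$ gives $F_\ell x(-w)$. So each coefficient of odd degree is purely imaginary and amounts to one real quadratic form on $V$. The coefficients of $x\bar x$ are real. We measure:
\begin{itemize}
\item[(M1)] the coefficients of $z^0,z^1,\dots,z^d$ in $x\bar x$;
\item[(M2)] for each power of two $\ell$, the coefficients of $w^j$ in $F_\ell x$ with $j$ odd and $j<\lfloor d/\ell\rfloor$.
\end{itemize}
The number of real quadratic forms in this list is
\begin{equation}\label{E:count}
d+1+\sum_{k\ge1}\lfloor d/2^k\rfloor=2d+1-\alpha(d)=2n-1-\alpha(n-1).
\end{equation}

In Lemmas \ref{L:quot}--\ref{L:struct}, we assume that $x,y\in V$ have the same measurements and that $y\ne\pm x$.

\begin{lemma}\label{L:quot}
The polynomials $x$ and $y$ are nonzero and have the same order $\nu$. The quotient $\beta=y/x$ is nonconstant, has degree at most $d-2\nu$, and satisfies
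\[
\beta\bar\beta=1,\qquad \beta(1/z)=\bar\beta(z).
\]
For each power of two $\ell$, the order of $F_\ell x$ is $2\lfloor\nu/\ell\rfloor$.
\end{lemma}

\begin{proof}
The coefficients of $z^j$ and $z^{2d-j}$ in $x\bar x$ agree. So (M1) gives $x\bar x=y\bar y$. This proves the first sentence and $\beta\bar\beta=1$. The identity $\beta(1/z)=\bar\beta(z)$ comes from the definition of $V$. A constant satisfying both identities is $\pm1$, which is excluded. The exponents occurring in $x$ and $y$ lie between $\nu$ and $d-\nu$, which bounds the degree of $\beta$.

Let $e=\lfloor \nu/\ell\rfloor$. Every $x_{\ell,c}$ is divisible by $w^e$, and the coefficient of $w^{2e}$ in $F_\ell x$ is $(-1)^e\sum_c|x_{e\ell+c}|^2\ne0$.
\end{proof}

Expand $\beta=\sum_{k\ge0}\beta_kz^k$ at the origin. Then $|\beta_0|=1$.

\begin{lemma}\label{L:half}
We have $y_j=\beta_0x_j$ for all $j\le d/2$. The number $\beta_0$ is not real, and $x_{d/2}=y_{d/2}=0$ if $d$ is even.
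\end{lemma}

\begin{proof}
We claim that for every power of two $\ell$,
\begin{equation}\label{E:claim}
\text{if $k$ is an odd multiple of $\ell$ and $\beta_k\ne0$, then}\quad
\nu+k\ge\ell\Big\lfloor\frac{d-\nu}{\ell}\Big\rfloor .
\end{equation}
Assume this for all smaller powers of two; for $\ell=1$ there are none. Put
\[
T=\Big\lfloor\frac{d-\nu}{\ell}\Big\rfloor,\qquad e=\Big\lfloor\frac\nu\ell\Big\rfloor,\qquad \gamma(w)=\sum_{k\ge0}\beta_{k\ell}w^k.
\]
The right side of \eqref{E:claim} does not increase when $\ell$ is doubled. So by the induction hypothesis, $\nu+k\ge\ell T$ whenever $\ell\nmid k$ and $\beta_k\ne0$. Hence $y\equiv\gamma(z^\ell)x \pmod{z^{\ell T}}$, that is,
\begin{equation}\label{E:cong}
y_{\ell,c}\equiv\gamma\,x_{\ell,c}\pmod{w^T}\qquad\text{for all }c.
\end{equation}

Suppose \eqref{E:claim} fails for $\ell$, and let $s$ be the least odd number with $\beta_{s\ell}\ne0$. Then $\nu+s\ell<\ell T$. Therefore $e+s<T$ and $\beta\equiv\gamma(z^\ell)\pmod{z^{s\ell+1}}$. From $\beta\bar\beta=1$ we get $\gamma\bar\gamma\equiv1\pmod{w^{s+1}}$. Since $\gamma(w)-\gamma(-w)$ begins with $2\beta_{s\ell}w^s$, it follows that
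\[
\gamma(w)\bar\gamma(-w)\equiv1+2\beta_{s\ell}\overline{\beta_0}\,w^s\pmod{w^{s+1}}.
\]
All $x_{\ell,c}$ and $y_{\ell,c}$ are divisible by $w^e$, so \eqref{E:cong} gives
\[
F_\ell y\equiv\gamma(w)\bar\gamma(-w)\,F_\ell x\pmod{w^{T+e}}.
\]
Now $F_\ell x$ has order $2e$, and $2e+s<T+e$. So the coefficients of $w^{2e+s}$ in $F_\ell x$ and $F_\ell y$ differ. But $2e+s$ is odd and $T+e\le\lfloor d/\ell\rfloor$, so this coefficient is measured in (M2). This contradiction proves \eqref{E:claim}.

Let $k>0$ with $\beta_k\ne0$, and let $\ell\le k$ be the largest power of two dividing $k$. By \eqref{E:claim}, $\nu+k>d-\nu-\ell\ge d-\nu-k$. So $\nu+k>d/2$, and $y-\beta_0x=(\beta-\beta_0)x$ has order greater than $d/2$.

If $\beta_0$ were real, the symmetry of the coefficients would give $y=\pm x$. Finally, if $d$ is even, then $x_{d/2}$ and $y_{d/2}=\beta_0x_{d/2}$ are both real, so both vanish.
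\end{proof}

Let $\Omega=\{j\in\mathbb Z:0\le j<d/2\}$. Call a power of two $L$ a \emph{digit} of $d$ if $d=DL+r$ with $D$ odd and $0\le r<L$. For such an $L$, and for $q\ge 0$ and $0\le c<L$, define
\[
\sigma_L(qL+c)=\begin{cases}qL+r-c&\text{if }c\le r,\\ qL+c&\text{if }c>r.\end{cases}
\]
Since $D$ is odd and $r<L$,
\begin{equation}\label{E:lower}
\text{for }0\le c\le r,\qquad qL+c\in\Omega\iff q<D/2 .
\end{equation}
So $\sigma_L$ is an involution of $\Omega$.

\begin{lemma}\label{L:struct}
Write $\beta_0=e^{2\ii\varphi}$, and put $u_j=e^{\ii\varphi}x_j=e^{-\ii\varphi}y_j$ for $j\in\Omega$. There are a digit $L$ of $d$ and a sign $\varepsilon$ such that
\[
u_{\sigma_L(j)}=\varepsilon\,\overline{u_j}\qquad\text{for all }j\in\Omega.
\]
\end{lemma}

\begin{proof}
Let $L$ be the largest power of two for which $\beta(z)=\gamma(z^L)$ with $\gamma$ rational. It exists because $\beta$ is nonconstant. Write $d=DL+r$ with $0\le r<L$, and let $a=\lfloor\nu/L\rfloor$.

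\medskip
\noindent\textbf{Step 1}: $D$ is odd and $\deg\gamma=D-2a$.

By Lemma \ref{L:quot}, $\deg\gamma\le\lfloor(d-2\nu)/L\rfloor\le D-2a$. By the choice of $L$, the function $\gamma$ is not even. So $\rho(w)=\gamma(w)/\gamma(-w)$ is not identically $1$, and the order $s$ of $\rho-1$ is odd. Since $\rho(1/w)=\bar\rho(w)$, the function $\rho-1$ also vanishes to order $s$ at infinity. Counting zeros gives $2s\le\deg\rho\le2\deg\gamma$.

We have $y_{L,c}=\gamma\,x_{L,c}$ for all $c$, and $\bar\gamma=1/\gamma$. Hence $F_Ly-F_Lx=(\rho-1)F_Lx$, which has odd order $2a+s$. By (M2), $2a+s\ge D$. Thus
\[
D-2a\le s\le\deg\gamma\le D-2a ,
\]
which proves Step 1. In particular, $L$ is a digit of $d$.

\medskip
\noindent\textbf{Step 2}: Factoring $x$ and $y$.

Write $\gamma=g/f$ in lowest terms. As $\gamma$ is finite and nonzero at $0$ and at $\infty$, we have $f(0)\ne0$ and $\deg f=\deg g=D-2a$. The polynomial $z^{aL}f(z^L)$ divides $x$, and $\deg x\le d-aL$. So with $X=w^af$ and $Y=w^ag$,
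\[
x(z)=X(z^L)B(z),\qquad y(z)=Y(z^L)B(z),\qquad \deg B\le r.
\]
In terms of coefficients, $x_{qL+c}=X_qB_c$ for $c\le r$, and $x_{qL+c}=0$ for $r<c<L$.

The symmetry of $x$ reads $X_{D-q}B_{r-c}=\overline{X_qB_c}$. So $B_{r-c}=\kappa\overline{B_c}$ for a constant $\kappa$, which must have modulus one. After moving a unimodular factor from $B$ to $f$ and $g$, we may assume that $\kappa=1$. Then
\[
B_{r-c}=\overline{B_c},\qquad X_{D-q}=\overline{X_q},\qquad Y_{D-q}=\overline{Y_q}.
\]

\medskip
\noindent\textbf{Step 3}: The polynomial $U=e^{\ii\varphi}\sum_{q<D/2}X_qw^q$ satisfies $U=\varepsilon\bar U$ for a sign $\varepsilon$.

By Lemma \ref{L:half} and \eqref{E:lower}, $Y_q=\beta_0X_q$ for $q<D/2$. With $U^*(w)=w^D\bar U(1/w)$, this says
\[
X=e^{-\ii\varphi}U+e^{\ii\varphi}U^*,\qquad Y=e^{\ii\varphi}U+e^{-\ii\varphi}U^*.
\]
This linear substitution is invertible because $\beta_0$ is not real. So $U/w^a$ and $U^*/w^a$ are coprime polynomials, as $f$ and $g$ are. Let $h=U^*/U$, and consider the M\"obius map
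\[
M(t)=\frac{e^{\ii\varphi}+e^{-\ii\varphi}t}{e^{-\ii\varphi}+e^{\ii\varphi}t}.
\]
Then $\gamma=M(h)$ and $1/\bar\gamma=M(\bar h)$, so $h=\bar h$. The reduced denominator of a real rational function is real up to a constant factor. Hence $U=\mu U_0$ with $\mu\in\CC$ and $U_0$ a real polynomial. Now $h=(\bar\mu/\mu)\,U_0^*/U_0$, so $\bar\mu/\mu$ is real and equals $\pm1$. This proves Step 3.

\medskip
For $j=qL+c\in\Omega$ with $c\le r$, we have $u_j=U_qB_c$ and $u_{\sigma_L(j)}=U_q\overline{B_c}=\varepsilon\overline{u_j}$. For all other $j\in\Omega$, we have $\sigma_L(j)=j$ and $u_j=0$.
\end{proof}

The digit $L$ depends on the pair $x,y$. The last lemma allows one basis to serve all pairs.

\begin{lemma}\label{L:comm}
The involutions $\sigma_L$, where $L$ runs over the digits of $d$, commute.
\end{lemma}

\begin{proof}
Let $L<L'$ be digits, with remainders $r$ and $r'=q'L+r$. Both maps act in the same way on each of the blocks $[kL',(k+1)L')$. So it suffices to consider $j=qL+c$ with $0\le j<L'$ and $0\le c<L$. Let $E=\{j:c\le r\}$ and $E'=\{j:j\le r'\}$. The map $\sigma_L$ preserves $E$ and fixes every other point, and the same holds for $\sigma_{L'}$ and $E'$.

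The set $E\cap E'$ is given by $q\le q'$ and $c\le r$. On it the two maps are
\[
(q,c)\mapsto(q,r-c)\qquad\text{and}\qquad(q,c)\mapsto(q'-q,r-c).
\]
They preserve $E\cap E'$ and commute there. Hence $E\setminus E'$, $E'\setminus E$ and the complement of $E\cup E'$ are also invariant under both maps. On each of these sets, one of the maps is the identity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
By Lemma \ref{L:comm}, $\RR^\Omega$ has a basis consisting of common eigenvectors of the $\sigma_L$, with eigenvalues $\pm1$. For $\lambda$ in this basis, put $\lambda(x)=\sum_{j\in\Omega}\lambda_jx_j$. We identify $V$ with $\RR^n$ by taking as coordinates the numbers
\[
\re\lambda(x)+\im\lambda(x),\qquad\re\lambda(x)-\im\lambda(x)
\]
for all these $\lambda$, together with $x_{d/2}$ if $d$ is even.

Let $x\ne\pm y$ have the same measurements, and take $u$ and $\varphi$ from Lemma \ref{L:struct}. By that lemma, each $\lambda(u)$ is real or purely imaginary. The same is then true of
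\[
\lambda(x+y)=2\cos\varphi\,\lambda(u)\qquad\text{and}\qquad\lambda(y-x)=2\ii\sin\varphi\,\lambda(u).
\]
So the two coordinates of $x+y$ attached to $\lambda$ have modulus $2|\cos\varphi|\,|\lambda(u)|$, and those of $y-x$ have modulus $2|\sin\varphi|\,|\lambda(u)|$. The product of the corresponding coordinates of $x$ and $y$ is therefore $\cos(2\varphi)|\lambda(u)|^2$. The remaining coordinate, if there is one, vanishes by Lemma \ref{L:half}. Thus $x$ and $y$ weakly have the same phase.

The positive definite form $\int_0^1|x(t)|^2\,dt$ is a linear combination of the forms (M1). Extend it to a basis of the span of (M1) and (M2), and add a large multiple of it to every other member of the basis. We obtain positive definite forms with the same span. Their number is at most \eqref{E:count}, and we may repeat a form if it is smaller.
\end{proof}

\begin{example}
For $n=7$, there are seven forms in (M1). In (M2) there are three forms with $\ell=1$ and one with $\ell=2$. So $11$ positive operators do weak phase retrieval in $\RR^7$. For $n=2^k$, the count is $2n-1-k$.
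\end{example}

\section{Classifying the Dimensions Where $2n-3$ Operators Suffice}\label{s:class}

\begin{theorem}\label{T:class}
There are $2n-3$ positive operators doing weak phase retrieval in $\RR^n$ if and only if $n-1$ is not a power of two.
\end{theorem}

An odd degree argument was used in \cite{CEHV,Ed,Xu} to produce one ambiguous pair of signals. One pair does not rule out weak phase retrieval, so we use the argument to produce a curve of them.

\begin{proof}
If $n-1$ is not a power of two, then $\alpha(n-1)\ge2$ and Theorem \ref{T:main} applies.

Now let $n-1$ be a power of two, and suppose $\{A_i\}_{i=1}^{2n-3}$ does weak phase retrieval. Let $Z$ be the projective variety of complex symmetric $n\times n$ matrices of rank at most two. It is the image of $\PP^{n-1}\times\PP^{n-1}$ under the generically two-to-one map $(u,v)\mapsto uv^T+vu^T$. So $Z$ is irreducible, of dimension $2n-2$ and degree $\frac12\binom{2n-2}{n-1}$. This degree is odd, since the exponent of $2$ in $\binom{2d}{d}$ is $\alpha(d)$.

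Call an irreducible projective variety \emph{odd} if it has odd degree and is invariant under complex conjugation. Let $Y$ be odd, of positive dimension, and let $H$ be a real hyperplane not containing $Y$. By B\'ezout's theorem \cite[Theorem I.7.7]{Ha}, the degrees of the components of $Y\cap H$, counted with multiplicity, add up to $\deg Y$. Conjugation permutes the components and preserves degrees and multiplicities. So some component is odd. If instead a real linear form vanishes on all of $Y$, we can cut by any real hyperplane not containing $Y$. In both cases:
\begin{equation}\label{E:odd}
\text{every real linear form vanishes on an odd subvariety of codimension one in }Y.
\end{equation}

Apply \eqref{E:odd} successively to the forms $Q\mapsto\tr(A_iQ)$. This gives an odd curve $\Gamma\subset Z$ on which they all vanish. By \eqref{E:odd} again, every real hyperplane contains a real point of $\Gamma$. A finite set is missed by some real hyperplane, so $\Gamma$ has infinitely many real points.

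By Corollary \ref{C:line}, $\sum_iA_i$ is positive definite. So each real point $Q$ of $\Gamma$ is indefinite of rank two. By Proposition \ref{P:crit}, $Q=xx^T-yy^T$ with $x,y$ nonzero and disjointly supported. For a nonempty proper subset $E$ of $[n]$, let $Z_E$ consist of the matrices that are block diagonal for the partition $E,E^c$, with both blocks of rank at most one. The finitely many Zariski closed sets $Z_E$ cover the real points of $\Gamma$. One of them contains infinitely many points of $\Gamma$, and hence all of $\Gamma$.

Fix this $E$. A real point $Q$ of $\Gamma$ has rank two, so its block on $E$ is a real symmetric matrix of rank one. Such a matrix has nonzero trace. Thus the real hyperplane $\sum_{k\in E}Q_{kk}=0$ contains no real point of $\Gamma$, a contradiction.
\end{proof}

\section{Weak Phase Retrieval by $2n-3$ Projections}\label{s:proj}

\begin{theorem}\label{T:proj}
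For every even $n\ge4$ there are $2n-3$ subspaces of dimension $n/2$ doing weak phase retrieval in $\RR^n$.
\end{theorem}

The case $n=4$ needs a separate construction.

\begin{example}\label{Ex:four}
In $\RR^4$ put $E_{jk}=e_je_k^T+e_ke_j^T$. The five matrices
\[
E_{12}+E_{34},\quad -E_{12}-E_{34},\quad E_{12}-E_{34},\quad E_{13}+E_{24},\quad E_{14}-E_{23}
\]
are symmetric involutions $T_i$ of trace zero. So the $P_i=(I+T_i)/2$ are projections onto planes. Suppose $Q=xx^T-yy^T\ne0$ and $\tr(P_iQ)=0$ for all $i$. Then $\tr Q=0$ and
\[
Q=\begin{pmatrix}\Delta&C\\ C&\Delta'\end{pmatrix},\qquad C=\begin{pmatrix}a&b\\ b&-a\end{pmatrix},
\]
with $\Delta$ and $\Delta'$ diagonal.

Suppose $ab\ne0$. Then $C$ is invertible, and $\operatorname{rank}Q\le2$ gives $C=\Delta'C^{-1}\Delta$. This says $(a^2+b^2)C=\Delta'C\Delta$. So $Q_{jj}Q_{kk}=a^2+b^2>0$ whenever $j\le2<k$, which contradicts $\tr Q=0$.

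Hence $ab=0$. Then $Q$ is either diagonal or, after a permutation of the coordinates, a direct sum of two nonzero $2\times2$ blocks. It has rank at most two and trace zero. In both cases $Q=x_0x_0^T-y_0y_0^T$ with $x_0,y_0$ disjointly supported. By Proposition \ref{P:crit}, the five planes do weak phase retrieval.
\end{example}

For larger $n$ we start from the modified polynomial multiplication of \cite[Lemma 4.1]{Fr}. The space $\mathcal S$ below is Frick's system with one form removed and one constant changed. To realize it by projections, we use quadratic phase sequences like those of \cite{Chu}.

\begin{proof}[Proof of Theorem \ref{T:proj}]
By Example \ref{Ex:four}, we may assume $n=2N$ with $N\ge3$. View $\CC^N$ as the real space of complex polynomials of degree less than $N$, with $\langle p,q\rangle=\re\sum_kp_k\overline{q_k}$. Let $c_j=c_j(p,q)$, $0\le j\le 2N-2$, be the coefficients of $pq$. Let $\mathcal S$ be the real span of the $4N-3=2n-3$ symmetric bilinear forms
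\[
\langle p,q\rangle+N^{-1/2}\re c_1,\qquad \re c_j,\quad\im c_j\quad(j\ne1).
\]

Put $\omega=e^{\ii\pi/N}$. For $\varepsilon=\pm1$ and $\theta\in\RR$, define
\[
\mu_j=N^{-1/2}\,\omega^{\varepsilon(j-1)^2}e^{\ii(j-1)\theta},\qquad H=(\mu_{k+l})_{k,l=0}^{N-1}.
\]
The matrix $H$ is symmetric. It is also unitary, because it is the Fourier matrix $N^{-1/2}(\omega^{2\varepsilon kl})$ multiplied on both sides by diagonal unitaries. Hence $Tp=\overline{Hp}$ defines a real linear self-adjoint involution, with $\langle Tp,q\rangle=\re\sum_j\mu_jc_j$. Multiplication by $\ii$ interchanges the two eigenspaces of $T$. So $P_{\varepsilon,\theta}=(I+T)/2$ is a projection of rank $N$, and
\begin{equation}\label{E:chirp}
2\langle P_{\varepsilon,\theta}\,p,q\rangle=\langle p,q\rangle+N^{-1/2}\re c_1+\re\sum_{j\ne1}\mu_jc_j .
\end{equation}
All these forms lie in $\mathcal S$. So we can choose $2n-3$ of the $P_{\varepsilon,\theta}$ whose linear span contains all of them.

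Let $p,q$ be a null pair of the chosen projections. Then \eqref{E:chirp} vanishes for all $\varepsilon$ and $\theta$. Its Fourier coefficients in $\theta$ give
\[
\langle p,q\rangle+N^{-1/2}\re c_1=0,\qquad
\omega^{\varepsilon}c_2+\omega^{-\varepsilon}\overline{c_0}=0,\qquad c_j=0\quad(j\ge3).
\]
Since $N\ge3$, we have $\omega^2\ne\omega^{-2}$, so $c_0=c_2=0$. Thus $pq=c_1z$. After interchanging $p$ and $q$ if necessary, $p=a$ and $q=bz$ with $a,b\in\CC\setminus\{0\}$. Then $\langle p,q\rangle=0$, and so $\re(ab)=0$. This means $b=\ii t\bar a$ for some real $t\neq0$, that is, $\re b=t\im a$ and $\im b=t\re a$.

Identify $\CC^N$ with $\RR^n$ through the orthonormal coordinates
\[
\frac{\re p_0\pm\im p_1}{\sqrt2},\qquad\frac{\im p_0\pm\re p_1}{\sqrt2},\qquad\re p_k,\quad\im p_k\quad(k\ge2).
\]
In these coordinates, the null pair above satisfies $|q(k)|=|t|\,|p(k)|$ for all $k$. Proposition \ref{P:crit} completes the proof.
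\end{proof}

\section{Weak Phase Retrieval by Hyperplanes}\label{s:hyp}

Phase retrieval takes at least $2n-2$ hyperplanes \cite{Ed,Hyp}. The proof exhibits a single null pair, so it does not apply to weak phase retrieval. The bound nevertheless holds, and for weak phase retrieval it is attained in every dimension.

\begin{theorem}\label{T:hyp}
For every $n\ge2$, the least number of hyperplanes doing weak phase retrieval in $\RR^n$ is $2n-2$.
\end{theorem}

The proof takes three lemmas. The first chooses an inner product by maximizing a determinant, a device familiar from the theory of radial isotropic position (compare \cite{Fo}).

\begin{lemma}\label{L:metric}
Let $\{f_i\}_{i=1}^m$ span $\RR^n$, and suppose that some positive definite $G_0$ satisfies $f_i^TG_0f_i=1$ for all $i$. Let $R$ be positive definite. Then there are a positive definite $G$, a number $\tau>0$ and real numbers $c_i$ such that
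\[
f_i^TGf_i=1\ \text{ for all }i,\qquad G^{-1}=\tau R+\sum_ic_if_if_i^T,\qquad\sum_ic_i=1.
\]
\end{lemma}

\begin{proof}
The positive semidefinite $G$ with $f_i^TGf_i=1$ for all $i$ form a compact convex set $K$, which contains $G_0$. For $\tau\ge0$, the strictly concave function $\log\det G-\tau\tr(RG)$ has a unique maximizer $G(\tau)$ on $K$. It is positive definite, and by uniqueness and compactness it depends continuously on $\tau$. The Lagrange condition is $G(\tau)^{-1}=\tau R+\sum_ic_if_if_i^T$. Multiplying by $G(\tau)$ and taking traces gives
\[
n=\tau\tr(RG(\tau))+\sum_ic_i .
\]
The first term on the right is zero at $\tau=0$. It tends to infinity with $\tau$, because $\tr(RG)$ has a positive minimum on $K$. So it equals $n-1$ for some $\tau>0$.
\end{proof}

\begin{lemma}\label{L:hypup}
There are $2n-2$ hyperplanes doing weak phase retrieval in $\RR^n$.
\end{lemma}

\begin{proof}
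Let $d=n-1$, and identify real polynomials of degree at most $d$ with their coefficient vectors. Put $\xi(s)=(1,s,\dots,s^d)^T$. The monic polynomial $s+(s-2)^{2d}$ is positive on $\RR$. So we can choose distinct $s_1,\dots,s_{2d}>1$ close to $2$, and $\eta>0$, such that $F(s)=\prod_i(s-s_i)$ satisfies
\[
s+F(s)\ge\eta\|\xi(s)\|^2\qquad\text{for all }s\in\RR.
\]
A nonnegative polynomial in one variable is a sum of squares. Hence $s+F(s)=\xi(s)^TG_0\,\xi(s)$ with $G_0$ positive definite. The vectors $f_i=\xi(s_i)/\sqrt{s_i}$ span $\RR^n$ and satisfy $f_i^TG_0f_i=1$.

Apply Lemma \ref{L:metric} with $R$ the matrix of the form $\int_{-1}^1pq\,ds$, and use the inner product $(p,q)=p^TG^{-1}q$. The hyperplane $\{p:p(s_i)=0\}$ has unit normal $Gf_i$. So its projection $P_i$ satisfies
\[
(P_ip,q)=(p,q)-p(s_i)q(s_i)/s_i .
\]
Let $p,q$ be a null pair, and put $t=(p,q)$. Then $p(s_i)q(s_i)=ts_i$ for all $i$, so $pq=ts+bF$ for some $b\in\RR$. The formula for $G^{-1}$ gives
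\[
t=\tau\int_{-1}^1pq\,ds+t\sum_ic_i=\tau b\int_{-1}^1F\,ds+t .
\]
Since $F>0$ on $[-1,1]$, we get $b=0$. Thus $p$ and $q$ are multiples of $1$ and $s$ in some order.

Let $u$ and $v$ be the unit vectors in the directions of $1$ and $s$. Then $u+v$ and $u-v$ are nonzero and orthogonal. Identify our space with $\RR^n$ through an orthonormal basis containing multiples of these two vectors. Then $|u(k)|=|v(k)|$ for all $k$, and Proposition \ref{P:crit} applies.
\end{proof}

\begin{lemma}\label{L:hyplow}
No $2n-3$ hyperplanes do weak phase retrieval in $\RR^n$.
\end{lemma}

\begin{proof}
For $n=2,3$ this is part of Theorem \ref{T:class}, so let $n\ge4$. Suppose that the projections $P_i=I-\phi_i\phi_i^T$, $i\in[2n-3]$, do weak phase retrieval, where the $\phi_i$ are unit vectors. If a nonzero $u$ were orthogonal to $n$ of the $\phi_i$, there would be at most $n-2$ distinct vectors $P_iu$. This contradicts Corollary \ref{C:line}. So any $n$ of the $\phi_i$ are linearly independent.

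Let $C$ be the subscheme of the complex variety $\PP^{n-1}\times\PP^{n-1}$ defined by the equations
\[
u^TP_iv=u^Tv-(\phi_i^Tu)(\phi_i^Tv)=0,\qquad i\in[2n-3].
\]
Its real points are the null pairs.

\medskip
\noindent\textbf{Step 1}: Every point of $C$ with $u^Tv=0$ is real, and $C$ is smooth of dimension one there.

At such a point, $(\phi_i^Tu)(\phi_i^Tv)=0$ for all $i$. By symmetry, we may assume that $\phi_i^Tu=0$ for all $i$ in a set $J$ of size $n-1$. Then $u$ is real up to a scalar, and we take it real. For each of the $n-2$ indices $j\notin J$, we have $\phi_j^Tu\ne0$, and so $\phi_j^Tv=0$. Also
\[
\operatorname{span}\{P_iu\}_{i=1}^{2n-3}=\operatorname{span}\big(\{u\}\cup\{\phi_j\}_{j\notin J}\big).
\]
By Corollary \ref{C:line}, the $n-1$ vectors on the right are linearly independent. They all annihilate $v$, so $v$ is also real up to a scalar.

A linear relation among the differentials of the equations is given by scalars $\lambda_i$ with $\sum_i\lambda_iP_iu=0$ and $\sum_i\lambda_iP_iv=0$. The first identity forces $\sum_i\lambda_i=0$ and $\lambda_j=0$ for $j\notin J$. The second then forces $\lambda_i\phi_i^Tv=0$ for $i\in J$. At most one $i\in J$ has $\phi_i^Tv=0$, because $v$ is orthogonal to at most $n-1$ of the $\phi_i$. So at most one $\lambda_i$ is nonzero. As their sum is zero, they all vanish. This proves Step 1.

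\medskip
\noindent\textbf{Step 2}: The line bundle $\OO_C(2,-2)$ has a nonzero section.

Each irreducible component of $C$ has dimension at least one, so it meets the ample divisor $u^Tv=0$. By Step 1, it is a curve through a smooth real point of $C$, and hence it has infinitely many real points. Thus $C$ is a generically reduced complete intersection, so it is reduced. Moreover, its real points are Zariski dense.

By Proposition \ref{P:crit}, the equations
\[
u(k)^2v(l)^2=u(l)^2v(k)^2,\qquad k,l\in[n],
\]
hold at the real points, and therefore on $C$. So the sections $u(k)^2/v(k)^2$, defined where $v(k)\ne0$, glue to a section of $\OO_C(2,-2)$. This section is nonzero at every real point.

\medskip
\noindent\textbf{Step 3}: $H^0(C,\OO_C(2,-2))=0$.

Since $C$ is a complete intersection, the twisted Koszul complex
\[
0\to K_{2n-3}\to\cdots\to K_1\to K_0\to\OO_C(2,-2)\to0
\]
is exact, where $K_p$ is a direct sum of copies of $\OO(2-p,-2-p)$. It suffices to show that $H^p(K_p)=0$ for $0\le p\le2n-3$.

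On $\PP^{n-1}$, the sheaf $\OO(j)$ has cohomology only in degree $0$ if $j\ge0$, and only in degree $n-1$ if $j<0$ \cite[Theorem III.5.1]{Ha}. Here $-2-p<0$. By the K\"unneth formula, $H^p(K_p)\ne0$ requires either $p=2n-2$, or else $p=n-1$ and $2-p\ge0$. The first value is out of range, and the second case needs $n\le3$. This proves Step 3, which contradicts Step 2.
\end{proof}

Lemmas \ref{L:hypup} and \ref{L:hyplow} prove Theorem \ref{T:hyp}. We can now compare weak phase retrieval with phase retrieval.

\begin{corollary}
Let $k\ge1$.
\begin{enumerate}
\item If $n=2^k+1$, the least number of subspaces doing weak phase retrieval in $\RR^n$ is $2n-2$. Phase retrieval needs $2n-1$.
\item If $n=2^k+2$, the least number of subspaces doing weak phase retrieval in $\RR^n$ is $2n-4$ or $2n-3$. Phase retrieval needs at least $2n-2$.
\end{enumerate}
\end{corollary}

\begin{proof}
The statements on phase retrieval follow from Theorem \ref{T:frick}. The rest of (1) follows from Theorems \ref{T:class} and \ref{T:hyp}. In (2), the upper bound is Theorem \ref{T:proj}. For the lower bound, compress the projections to $\operatorname{span}\{e_j\}_{j=1}^{n-1}$. The compressions are positive operators doing weak phase retrieval in $\RR^{n-1}$. By Theorem \ref{T:class}, there are at least $2(n-1)-2$ of them.
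\end{proof}

\section{Open Problems}\label{s:open}

The operators of Theorem \ref{T:main} do not do phase retrieval, and our proof depends on the exact form of their null pairs. So we cannot replace them by projections through a perturbation argument.

\begin{problem}
Can the $2n-1-\alpha(n-1)$ operators in Theorem \ref{T:main} always be chosen to be projections? For example, do $11$ subspaces suffice in $\RR^7$?
\end{problem}

Theorem \ref{T:class} shows that the count in Theorem \ref{T:main} is optimal when $\alpha(n-1)=1$.

\begin{problem}
For which other $n$ is this count optimal? In particular, does weak phase retrieval need $2n-3$ positive operators when $n=2^k+2$?
\end{problem}

By Theorems \ref{T:proj} and \ref{T:hyp}, the number of subspaces needed depends on their dimensions.

\begin{problem}
For which lists of dimensions are there $2n-2$, or $2n-3$, subspaces of those dimensions doing weak phase retrieval in $\RR^n$?
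\end{problem}

\begin{thebibliography}{99}

\bibitem{ACRHD} F. Akrami, P. G. Casazza, A. Rahimi, M. A. Hasankhani Fard and B. Daraby, \emph{A note on (weak) phase and norm retrievable real Hilbert space frames and projections}, arXiv:2110.06868.

\bibitem{BCE} R. Balan, P. G. Casazza and D. Edidin, \emph{On signal reconstruction without phase}, Appl. Comput. Harmon. Anal. 20 (2006), 345--356.

\bibitem{Hyp} S. Botelho-Andrade, P. G. Casazza, D. Cheng, J. Haas, T. T. Tran, J. C. Tremain and Z. Xu, \emph{Phase retrieval by hyperplanes}, Contemp. Math. 706 (2018), 21--31.

\bibitem{BCGJT} S. Botelho-Andrade, P. G. Casazza, D. Ghoreishi, S. Jose and J. C. Tremain, \emph{Weak phase retrieval and phaseless reconstruction}, arXiv:1612.08018.

\bibitem{BCNT} S. Botelho-Andrade, P. G. Casazza, H. V. Nguyen and J. C. Tremain, \emph{Phase retrieval versus phaseless reconstruction}, J. Math. Anal. Appl. 436 (2016), 131--137.

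\bibitem{CCPW} J. Cahill, P. G. Casazza, J. Peterson and L. Woodland, \emph{Phase retrieval by projections}, Houston J. Math. 42 (2016), 537--558.

\bibitem{CA} P. G. Casazza and F. Akrami, \emph{Classifying weak phase retrieval}, arXiv:2301.03520.

\bibitem{Chu} D. C. Chu, \emph{Polyphase codes with good periodic correlation properties}, IEEE Trans. Inform. Theory 18 (1972), 531--532.

\bibitem{CEHV} A. Conca, D. Edidin, M. Hering and C. Vinzant, \emph{An algebraic characterization of injectivity in phase retrieval}, Appl. Comput. Harmon. Anal. 38 (2015), 346--356.

\bibitem{Ed} D. Edidin, \emph{Projections and phase retrieval}, Appl. Comput. Harmon. Anal. 42 (2017), 350--359.

\bibitem{Fo} J. Forster, \emph{A linear lower bound on the unbounded error probabilistic communication complexity}, J. Comput. System Sci. 65 (2002), 612--625.

\bibitem{Fr} F. Frick, \emph{Counterexamples to the Ramos conjecture for two hyperplanes}, arXiv:2609.26723.

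\bibitem{Ha} R. Hartshorne, \emph{Algebraic Geometry}, Graduate Texts in Mathematics 52, Springer, 1977.

\bibitem{HMW} T. Heinosaari, L. Mazzarella and M. M. Wolf, \emph{Quantum tomography under prior information}, Comm. Math. Phys. 318 (2013), 355--374.

\bibitem{Mi} R. J. Milgram, \emph{Immersing projective spaces}, Ann. of Math. (2) 85 (1967), 473--482.

\bibitem{WX} Y. Wang and Z. Xu, \emph{Generalized phase retrieval: measurement number, matrix recovery and beyond}, Appl. Comput. Harmon. Anal. 47 (2019), 423--446.

\bibitem{Xu} Z. Xu, \emph{The minimal measurement number for low-rank matrix recovery}, Appl. Comput. Harmon. Anal. 44 (2018), 497--508.

\end{thebibliography}

\end{document}
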